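# Lower Bounds for Circulant Preconditioners of Hermitian Toeplitz Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast the conjugate gradient method can solve a Hermitian positive definite Toeplitz system $A_nx=b$, for the worst right hand side, when the preconditioner may be any Hermitian positive definite circulant. For positive generating functions $f$ in the Wiener class, convergence is known to be superlinear, uniformly in $n$. We prove that if $f$ is piecewise continuous, is bounded away from zero and has a jump, then no choice of circulants has this property. If $\gamma$ is the largest jump ratio, then, as $n\to\infty$, the error after $q$ steps is at least the Chebyshev bound for an explicit condition number greater than $\max(1,\gamma/16)$. For such $f$, the three classical circulants have convergence factor at least $\rho=(\sqrt\gamma-1)/(\sqrt\gamma+1)$. We construct a circulant with factor $\rho^2$. As $\gamma\to\infty$, its rate is within a factor $2+o(1)$ of the best possible. We also show that if $f\ge0$ is continuous and vanishes on an arc, then every circulant needs a number of steps proportional to $n$ to halve the error.

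**Abbreviated Title.** Lower Bounds for Circulant Preconditioners

**Key words.** Toeplitz matrix, circulant matrix, preconditioned conjugate gradient method, Szegő polynomial, Zolotarev problem

**AMS(MOS) subject classifications.** 65F10, 15B05, 41A20

## 1. Introduction.

In this paper we look for the limits of circulant preconditioning. Let $A_n=A_n[f]$ be the $n$ by $n$ Toeplitz matrix with entries $a_{j-k}$, where

$$a_k=\frac1{2\pi}\int_0^{2\pi}f(\theta)e^{-ik\theta}\,d\theta,\qquad f\ge0 .$$

By a *circulant preconditioner* we always mean a Hermitian positive definite circulant matrix. The error $e_q$ after $q$ preconditioned conjugate gradient steps is measured in the norm $\|e\|^2=e^*A_ne$, and arithmetic is exact.

The method goes back to Strang [17] and was analyzed for real symmetric matrices by R. Chan and Strang [5]. In [2], R. Chan treated Hermitian matrices and three circulants. These are Strang's $S_n$, T. Chan's $T_n$ [8], and the circulant $R_n$ with diagonal $a_0$ and remaining entries $a_k+a_{k-n}$. For positive $f$ in the Wiener class he obtained superlinear convergence: for each $\epsilon>0$ and all large $n$,

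$$\|e_q\|\le c(\epsilon)\,\epsilon^q\,\|e_0\|. \tag{1}$$

From the decay $a_k=O(|k|^{-l-1})$, $l>0$, he derived the bound $c^q((q-1)!)^{-2l}$ for $2q$ steps with $S_n$.

R. Chan and Yeung [6] extended (1) to positive continuous $f$, using $T_n$. For piecewise continuous $f$, Yeung and R. Chan [18] showed that the spectrum of $T_n^{-1}A_n$ is not clustered, and they observed the loss of superlinear convergence numerically. Circulants suited to zeros of finite even order were given by R. Chan, Yip and Ng [7]. See [4] for a survey.

The negative results known to us that cover all circulants concern the condition number [3] or the number of outlying eigenvalues [16]. Neither quantity bounds the error from below, because many outliers cost little if they fall into a few narrow groups. We bound the error itself.

In §2 we attach to each positive definite Toeplitz matrix a function on the unit disk, which we call its phase. The phase of a circulant is less than $\pi$ in modulus. We prove that a large phase of $A_n$ forces slow convergence with every circulant preconditioner.

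In §3 we apply this to a jump whose one-sided limits have ratio $\gamma>1$. For fixed $q$ and $n\to\infty$, no circulant beats the Chebyshev bound for a condition number $\kappa_*(\gamma)>\max(1,\gamma/16)$. Thus at $l=0$, where $a_k=O(1/|k|)$, even (1) can fail for all circulants at once. We deduce a lower bound inside the Wiener class as well.

In §4 we construct, for positive piecewise continuous $f$, a circulant $W_n$ with convergence factor $\rho^2$, where $\rho=(\sqrt\gamma-1)/(\sqrt\gamma+1)$. In §5 we show that $S_n$, $T_n$ and $R_n$ cannot do better than $\rho$, and that $\rho^2$ is optimal among circulants generated by a fixed positive piecewise continuous function. We do not determine the exact optimum over all circulants. For large $\gamma$, our two bounds on the rate differ by a factor $2+o(1)$.

In §6 we show that the positivity assumption in [2] cannot simply be dropped, however smooth $f$ may be. An example is given in §7.

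## 2. The Phase of a Toeplitz Matrix.

For Hermitian positive definite $A$ and $C$, let

$$E_q(A,C)=\min_P\ \max_{\lambda\in\sigma(C^{-1}A)}|P(\lambda)|, \tag{2}$$

where $P$ ranges over real polynomials of degree at most $q$ with $P(0)=1$. By Greenbaum [12], $E_q(A,C)$ is exactly the largest value of $\|e_q\|/\|e_0\|$ over all initial errors.

The minimum is attained by a polynomial whose zeros are all positive. This is clear if there are at most $q$ distinct eigenvalues, and otherwise it follows from equioscillation.

We call a rational function $r$ *admissible* if it has real coefficients and $|r|\ge1$ on $(-\infty,0]$, poles being allowed there. The minimizing polynomial in (2) is admissible.

For a vector $u=(u_0,\dots,u_{n-1})^T$, write $u(z)=\sum u_jz^j$. Thus $u(z)=v^*u$ with $v=(1,\bar z,\dots,\bar z^{\,n-1})^T$. We first record a consequence of the Christoffel–Darboux formula [13], with a direct proof.

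**Lemma 1.** *Let $B$ be a Hermitian positive definite Toeplitz matrix, let $y$ be the first column of $B^{-1}$, and let $H(z)=v^*B^{-1}v$. Then for $|z|<1$,*

$$(1-|z|^2)\,y_0H(z)\le|y(z)|^2\le y_0H(z). \tag{3}$$

**Proof:** Deleting the first row and column of $B$ gives the same matrix $B'$ as deleting the last ones. Block inversion in these two ways yields

$$B^{-1}=\frac{yy^*}{y_0}+\begin{pmatrix}0&0\\0&B'^{-1}\end{pmatrix},\qquad B^{-1}\ge\begin{pmatrix}B'^{-1}&0\\0&0\end{pmatrix}.$$

If $H'$ is the function belonging to $B'$, then $H=|y(z)|^2/y_0+|z|^2H'$ and $0\le H'\le H$. This gives (3). $\square$

In particular, $y(z)$ has no zeros in the open unit disk. We define the *phase* of $B$ by

$$\phi_B(z)=\arg y(z),\qquad |z|<1,$$

taking the continuous branch with $\phi_B(0)=0$. It depends continuously on $B$ and does not change when $B$ is multiplied by a positive number.

**Lemma 2.** *Every circulant preconditioner $C$ satisfies $|\phi_C(z)|<\pi$ for $|z|<1$.*

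**Proof:** The first column of $C^{-1}$ has entries $y_k=\frac1n\sum_j\zeta_j^k/d_j$, where the $\zeta_j$ are the $n$-th roots of unity and the $d_j>0$ are the eigenvalues of $C$. Hence

$$y(z)=(1-z^n)\cdot\frac1n\sum_j\frac{1}{d_j(1-\zeta_jz)} .$$

Both factors have positive real part in the disk. $\square$

All our lower bounds for arbitrary circulants come from the next theorem.

**Theorem 1.** *Let $A$ be a Hermitian positive definite Toeplitz matrix. Let $|z|<1$, and let $k\ge0$ be an integer with $(k+1)\pi\le|\phi_A(z)|$. Then for every circulant preconditioner $C$ and every admissible $r$ of degree at most $k$,*

$$\max_{\lambda\in\sigma(C^{-1}A)}|r(\lambda)|\ge\sqrt{1-|z|^2}. \tag{4}$$

*In particular, $E_k(A,C)\ge\sqrt{1-|z|^2}$.*

**Proof:** Put $\eta=\sqrt{1-|z|^2}$. For $s\ge0$ the matrix $A+sC$ is Toeplitz and positive definite. Let $F(s)$ be the value $y(z)$ belonging to it.

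Choose eigenvectors with $A\xi_j=\lambda_jC\xi_j$ and $\xi_i^*C\xi_j=\delta_{ij}$. Then $(A+sC)^{-1}=\sum_j\xi_j\xi_j^*/(\lambda_j+s)$, so that

$$F(s)=\sum_j\frac{\omega_j}{\lambda_j+s},\qquad \omega_j=\xi_j(z)\overline{\xi_j(0)} .$$

By the Cauchy–Schwarz inequality and Lemma 1 for $B=A+sC$,

$$\sum_j\frac{|\omega_j|}{\lambda_j+s}\le\sqrt{y_0H(z)}\le\frac{|F(s)|}{\eta}. \tag{5}$$

Now $\phi_{A+sC}(z)$ is a continuous argument of $F(s)$. It starts at $\phi_A(z)$ and tends to $\phi_C(z)$ as $s\to\infty$. By Lemma 2, these two values differ by more than $k\pi$. After multiplying all the $\omega_j$ by one constant of modulus one, we can therefore find $0=s_0<s_1<\dots<s_k$ with

$$(-1)^iF(s_i)>0,\qquad i=0,\dots,k.$$

Suppose that (4) fails, and write $r=U/V$ in lowest terms. Consider the real function

$$G(s)=\sum_j\frac{\operatorname{Re}\omega_j}{\lambda_j+s}\left(1-\frac{r(\lambda_j)}{r(-s)}\right).$$

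Since $|r(\lambda_j)/r(-s)|<\eta$, inequality (5) gives $|G(s_i)-F(s_i)|<|F(s_i)|$. Hence $G$ also alternates in sign at $s_0,\dots,s_k$.

On the other hand, $U(-s)-r(\lambda_j)V(-s)$ vanishes at $s=-\lambda_j$. So $U(-s)G(s)$ is a polynomial of degree at most $k-1$, and it is zero if $k=0$. As $r$ is admissible, $U(-s)$ has constant sign for $s\ge0$. This polynomial therefore alternates in sign at $k+1$ points, which is impossible. $\square$

The approximation of $1/(\lambda+s)$ used in $G$ is the standard one for Cauchy matrices, see Beckermann and Townsend [1]. The last step is de la Vallée Poussin's alternation argument.

**Corollary 1.** *Let $A$ and $C$ be as in Theorem 1, and let $h>0$ and $m\ge1$. Suppose that some admissible $r$ of degree at most $m$ satisfies $|r|\le e^{-hm}$ on $\sigma(C^{-1}A)$. Then*

$$|\phi_A(z)|\le(m+1)\pi+\frac{\pi}{2h}\log\frac1{1-|z|^2},\qquad|z|<1. \tag{6}$$

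**Proof:** Let $j$ be the least integer with $e^{-hmj}<\eta$. Then $jm\le m+h^{-1}\log(1/\eta)$. The admissible function $r^j$ violates (4), so $|\phi_A(z)|<(jm+1)\pi$. $\square$

## 3. A Lower Bound on the Convergence Rate.

For $\kappa>1$ put

$$\rho(\kappa)=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \delta_q(\kappa)=\frac{2\rho(\kappa)^q}{1+\rho(\kappa)^{2q}}\ \ge\ \rho(\kappa)^q .$$

Thus $\delta_q(\kappa)$ is the Chebyshev bound for $q$ steps and condition number $\kappa$. For $\gamma>1$ define

$$\kappa_*(\gamma)=\frac{\gamma}{16}\prod_{j=1}^\infty\left(\frac{1+\gamma^{1-2j}}{1+\gamma^{-2j}}\right)^{8}. \tag{7}$$

By Jacobi's product formula, $\kappa_*^{-1/2}$ is the elliptic modulus with nome $1/\gamma$. Hence $\kappa_*>\max(1,\gamma/16)$, and $\kappa_*\sim\gamma/16$ as $\gamma\to\infty$.

We say that $f$ has a *jump of ratio* $\gamma$ at a point if its one-sided limits there are $\alpha$ and $\beta$, in either order, with $0<\alpha<\beta<\infty$ and $\beta/\alpha=\gamma$.

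To use Corollary 1 we must turn a good polynomial into a good rational function, without knowing where the spectrum lies. Let $X\subset(0,\infty)$ be a finite union of nondegenerate compact intervals. Let $D(X)$ be the infimum of the Dirichlet integrals of the continuous, locally $H^1$ functions on the Riemann sphere that equal $0$ on $X$ and $1$ on $[-\infty,0]$. Put $h(X)=2\pi/D(X)$. Gonchar's theorem [11], see also [15, §VIII.3], states that

$$\lim_{k\to\infty}\left(\inf_r\frac{\max_X|r|}{\inf_{(-\infty,0]}|r|}\right)^{1/k}=e^{-h(X)}, \tag{8}$$

where $r$ ranges over complex rational functions of degree at most $k$.

Let $K$ and $K'$ be the complete elliptic integrals for the modulus $\kappa^{-1/2}$. The function $\mathrm{sn}^2$ maps the rectangle $(0,K)\times(0,K')$ conformally onto the upper half plane, and its vertical sides onto $(-\infty,0]$ and $[1,\kappa]$. Hence $h([1,\kappa])=\pi K/K'$, which decreases strictly with $\kappa$. Since the nome is $e^{-\pi K'/K}$,

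$$h([1,\kappa_*(\gamma)])=\pi^2/\log\gamma . \tag{9}$$

The next lemma says that an interval is the extreme case. Its proof uses the classical comb map, see [9].

**Lemma 3.** *Suppose that a real polynomial $P$ of degree at most $q$ satisfies $P(0)=1$ and $|P|\le\delta_q(\kappa)$ on $X$. Then $h(X)\ge h([1,\kappa])$.*

**Proof:** Let $g_X$ be the Green function of the complement of $X$ with pole at infinity. The maximum principle gives $q\,g_X\ge g_{[-1,1]}(P/\delta_q(\kappa))$. Evaluating at $0$, and noting that $g_X$ decreases on $(-\infty,0]$, we get

$$\cosh g_X(\lambda)\ge\frac{\kappa+1}{\kappa-1},\qquad\lambda\le0. \tag{10}$$

Let $\nu$ be the equilibrium measure of $X$. For $\operatorname{Im}\lambda>0$ put

$$\Theta(\lambda)=\int\log(t-\lambda)\,d\nu(t)-\log\operatorname{cap}X .$$

Then $\operatorname{Re}\Theta=g_X>0$ and $-\pi<\operatorname{Im}\Theta<0$, and $\Theta$ extends continuously to the real axis. Also $\operatorname{Im}\Theta'<0$. Every difference quotient of $\Theta$ is a mean of $\Theta'$ along a segment, so $\Theta$ is injective. It follows that

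$$\psi=\frac{\kappa+1}2-\frac{\kappa-1}2\cosh\Theta$$

maps the upper half plane injectively into itself. It fixes infinity and takes $X$ into $[1,\kappa]$. By (10), it takes $(-\infty,0]$ into itself.

Let $u$ be the harmonic function that realizes $D([1,\kappa])$. It is symmetric about the real axis. Extend $u\circ\psi$ to the lower half plane by reflection. The result competes in the definition of $D(X)$. By conformal invariance and injectivity, its Dirichlet integral is at most that of $u$. Thus $D(X)\le D([1,\kappa])$. $\square$

We need a version that is uniform over spectra, which may spread over arbitrarily many scales.

**Lemma 4.** *Fix $q\ge1$, $\kappa>1$, $\delta<\delta_q(\kappa)$ and $0<h<h([1,\kappa])$. Let $\Sigma_n$ be nonempty finite subsets of $(0,\infty)$. Let $P_n$ be polynomials of degree at most $q$ with positive zeros, such that $P_n(0)=1$ and $|P_n|\le\delta$ on $\Sigma_n$. Then there is an $m$ such that, for infinitely many $n$, some admissible $r_n$ of degree at most $m$ satisfies $|r_n|\le e^{-hm}$ on $\Sigma_n$.*

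**Proof:** Rescale the variable so that the smallest zero of $P_n$ is $1$. Along a subsequence, the degree is constant and each zero either converges or tends to infinity. Write accordingly $P_n=\hat P_nQ_n$, with both factors equal to $1$ at the origin. Then $\hat P_n$ converges to a nonconstant polynomial $P$ with positive zeros. The polynomials $Q_n$ are admissible and tend to $1$ locally uniformly.

Choose $\delta'\in(\delta,\delta_q(\kappa))$ so that $\pm\delta'$ are not critical values of $P$. Let $X=\{\lambda\in\mathbb R:|P(\lambda)|\le\delta'\}$.

If $\lambda_n\in\Sigma_n\setminus X$, then $|P_n(\lambda_n)|\le\delta<\delta'<|P(\lambda_n)|$, which forces $\lambda_n\to\infty$. Then $|\hat P_n(\lambda_n)|\to\infty$, and so $Q_n(\lambda_n)\to0$. Thus $Q_n\to0$ uniformly on $\Sigma_n\setminus X$.

By Lemma 3 we can choose $h'$ with $h<h'<h(X)$. By (8), for all large $k$ there is a rational $r_0$ of degree at most $k$ with $|r_0|\ge1$ on $(-\infty,0]$ and $|r_0|\le e^{-h'k}$ on $X$. On the real axis,

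$$r=\frac{2|r_0|^2}{1+|r_0|^2}$$

is an admissible rational function of degree at most $2k$. It lies between $0$ and $2$, and it is at most $2e^{-2h'k}$ on $X$.

Fix $k$ so large that $3e^{-2h'k}\le e^{-hm}$ with $m=2k+q$. Then $r_n=rQ_n$ has the required properties for all large $n$ in the subsequence. $\square$

**Theorem 2.** *Let $f$ and $\log f$ be integrable, and let $f$ have a jump of ratio $\gamma$. Then for every $q\ge1$ and every sequence of circulant preconditioners $C_n$,*

$$\liminf_{n\to\infty}E_q(A_n,C_n)\ \ge\ \delta_q(\kappa_*(\gamma))\ \ge\ \rho(\kappa_*(\gamma))^q. \tag{11}$$

*In particular, no sequence of circulant preconditioners satisfies* (1).

**Proof:** For $B=A_n$, the polynomial $y(z)/y_0$ is the reversed monic orthogonal polynomial of degree $n-1$ for the weight $f$. By Szegő's theorem [13], it converges locally uniformly in the disk to $\Delta(0)/\Delta(z)$, where

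$$\Delta(z)=\exp\left(\frac1{4\pi}\int_0^{2\pi}\frac{e^{it}+z}{e^{it}-z}\log f(t)\,dt\right).$$

Hence $\phi_{A_n}(z)\to\phi_f(z)$ for each $|z|<1$, where

$$\phi_f(Re^{i\theta})=\frac1{4\pi}\int_0^\pi\frac{2R\sin t}{1-2R\cos t+R^2}\,\log\frac{f(\theta+t)}{f(\theta-t)}\,dt. \tag{12}$$

The kernel in (12) is positive and has integral $2\log\frac{1+R}{1-R}$. Away from $t=0$ it is bounded uniformly in $R$. At the jump point $\theta_0$ we therefore have

$$|\phi_f(Re^{i\theta_0})|=\left(\frac{\log\gamma}{2\pi}+o(1)\right)\log\frac1{1-R},\qquad R\to1. \tag{13}$$

Suppose that (11) fails. Then there are $\kappa\in(1,\kappa_*)$ and $\delta<\delta_q(\kappa)$ with $E_q(A_n,C_n)\le\delta$ for infinitely many $n$. By (9) we can choose $h$ with

$$\pi^2/\log\gamma<h<h([1,\kappa]).$$

By Lemma 4 and Corollary 1, inequality (6) holds for infinitely many $A_n$ with one fixed $m$. It therefore holds for $\phi_f$. Comparing it with (13) gives $\log\gamma/(2\pi)\le\pi/(2h)$, contrary to the choice of $h$. $\square$

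The obstruction is already felt by the smoothest generating functions.

**Corollary 2.** *Let $\gamma>1$, $q\ge1$ and $\delta<\delta_q(\kappa_*(\gamma))$. There is a trigonometric polynomial $p$ with $1\le p\le\gamma$ such that, for all large $n$, every circulant preconditioner $C$ has $E_q(A_n[p],C)>\delta$.*

**Proof:** Let $f$ equal $\gamma$ on a half circle and $1$ elsewhere. Its Fejér means $p_N$ lie between $1$ and $\gamma$, and $\phi_{p_N}\to\phi_f$ pointwise by (12).

Suppose that no $p_N$ has the stated property. Then for each $N$ there are matrices $B_N=A_{n_N}[p_N]$ of arbitrarily large order, and circulant preconditioners $C_N$, with $E_q(B_N,C_N)\le\delta$. Take the order so large that $|\phi_{B_N}-\phi_{p_N}|\le1/N$ on $|z|\le1-1/N$. Then $\phi_{B_N}\to\phi_f$ pointwise. The last paragraph of the proof of Theorem 2 now applies to the $B_N$ and gives a contradiction. $\square$

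In [2] the work needed for accuracy $\delta$ is $c(f,\delta)\,n\log n$. By Corollary 2, any bound on the number of steps that depends only on $\delta$ and $\gamma=f_{\max}/f_{\min}$ is at least $(\frac18+o(1))\sqrt\gamma\,\operatorname{arccosh}(1/\delta)$ as $\gamma\to\infty$, whichever circulants are used. This is a quarter of the usual bound with no preconditioner.

## 4. A Faster Circulant Preconditioner.

Let $PC$ be the algebra of $2\pi$-periodic right continuous functions that have one-sided limits everywhere and finitely many discontinuities. We call a function in $PC$ *positive* if its infimum is positive. For $g\in PC$, let $C_n[g]$ be the circulant with $(j,k)$ entry

$$\frac1n\sum_{l=0}^{n-1}g(\theta_l)e^{-i(j-k)\theta_l},\qquad\theta_l=\frac{2\pi l}n. \tag{14}$$

Its eigenvalues are the numbers $g(\theta_l)$.

Let $f\in PC$ be positive, with jumps of ratios $\gamma_1,\dots,\gamma_J$, where $J\ge1$. Let $\gamma$ be the largest ratio. At the $j$-th jump choose a half-open arc $I_j$ that has the jump as an endpoint and lies on the side of the *smaller* limit. Take these arcs with disjoint closures. Put

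$$\mu_j=\frac{2\gamma_j}{\gamma_j+1},\qquad w=\begin{cases}\mu_jf&\text{on }I_j,\\ f&\text{elsewhere,}\end{cases}\qquad W_n=C_n[w]. \tag{15}$$

Given the values of $f$, the eigenvalues of $W_n$ take $O(n)$ operations to form, and a step with $W_n$ costs the same as a step with any other circulant. Note that $w$ differs from $f$ on whole arcs, so we make no attempt to obtain a single cluster.

**Theorem 3.** *Let $f$ and $W_n$ be as above, and let*

$$\Sigma=\{1/\mu_1,\dots,1/\mu_J\}\cup\left[1,\frac{(\gamma+1)^2}{4\gamma}\right].$$

*The number of eigenvalues of $W_n^{-1}A_n$ outside any neighborhood of $\Sigma$ is bounded independently of $n$. Moreover, for each $\epsilon>0$ there is a constant $c$ such that*

$$E_q(A_n,W_n)\le c\,(\rho(\gamma)^2+\epsilon)^q\qquad\text{for all }n\text{ and }q. \tag{16}$$

**Proof:** We use the splitting of a Toeplitz matrix into circulant and skew-circulant parts, see [4], and the method of sequence algebras, see [14].

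In the $C^*$-algebra of bounded sequences of $n$ by $n$ matrices, consider the sequences that can be written, for every $\epsilon>0$, as a sequence of bounded rank plus a sequence of norm at most $\epsilon$. They form a closed ideal, and we work in the quotient.

Let $\tilde C_n[g]$ be defined by (14) with $\theta_l=(2l+1)\pi/n$. Denote the classes of $A_n[g]$, $C_n[g]$ and $\tilde C_n[g]$ by $\mathbf a(g)$, $\mathbf c(g)$ and $\tilde{\mathbf c}(g)$. The maps $\mathbf c$ and $\tilde{\mathbf c}$ are unital $*$-homomorphisms on $PC$. Since $C_n[e^{i\theta}]-\tilde C_n[e^{i\theta}]$ has rank one, they agree on continuous functions.

We claim that

$$\mathbf a(g)=\tfrac12\big(\mathbf c(g)+\tilde{\mathbf c}(g)\big),\qquad g\in PC. \tag{17}$$

Let $g_n$ be the Fourier sum of $g$ of degree $n-1$. Exactness of the $2n$-point trapezoidal rule gives $A_n[g]=\frac12(C_n[g_n]+\tilde C_n[g_n])$. This proves (17) for trigonometric polynomials, and hence for continuous $g$. If $g$ is a sawtooth function with its jump at $\theta_0$, then

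$$|g_n(\theta)-g(\theta)|\le c\min\{1,\,1/(n\operatorname{dist}(\theta,\theta_0))\}.$$

So $C_n[g_n-g]$ and $\tilde C_n[g_n-g]$ belong to the ideal, and (17) holds again. Continuous functions and sawtooth functions span $PC$, which proves the claim.

Next we show that the self-adjoint element $\mathbf m=\mathbf c(w)^{-1/2}\mathbf a(f)\mathbf c(w)^{-1/2}$ has its spectrum in $\Sigma$. It suffices to show this for $\Phi(\mathbf m)$, where $\Phi$ is any irreducible representation of the $C^*$-algebra generated by the ranges of $\mathbf c$ and $\tilde{\mathbf c}$.

For continuous $g$, the element $\mathbf c(g)=\tilde{\mathbf c}(g)$ is central. Hence there is a point $\theta_0$ with $\Phi(\mathbf c(g))=g(\theta_0)I$ for all continuous $g$. Multiplying by narrow continuous peaks at $\theta_0$, we see that for $g\in PC$ the operators $\Phi(\mathbf c(g))$ and $\Phi(\tilde{\mathbf c}(g))$ depend only on the two limits of $g$ at $\theta_0$.

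If $f$ is continuous at $\theta_0$, then $\Phi(\mathbf a(f))=f(\theta_0)I$. The spectrum of $\Phi(\mathbf m)$ then consists of one-sided limits of $f/w$, and these lie in $\Sigma$.

Suppose now that $\theta_0$ is the $j$-th jump, with limits $\alpha<\beta$. Let $\chi$ be the indicator function of a short arc adjoining $\theta_0$ on the side of $\beta$. Then $P=\Phi(\mathbf c(\chi))$ and $Q=\Phi(\tilde{\mathbf c}(\chi))$ are orthogonal projections. Put

$$B=\alpha I+\tfrac12(\beta-\alpha)P .$$

The limits of $w$ at $\theta_0$ are $\mu_j\alpha$ and $\beta=\mu_j(\alpha+\beta)/2$. Together with (17), this gives

$$\Phi(\mathbf c(w))=\mu_jB,\qquad\Phi(\mathbf a(f))=B+\tfrac12(\beta-\alpha)Q .$$

Therefore

$$\mu_j\Phi(\mathbf m)=I+\tfrac12(\beta-\alpha)B^{-1/2}QB^{-1/2}.$$

Apart from zero, $B^{-1/2}QB^{-1/2}$ has the same spectrum as $QB^{-1}Q$ on the range of $Q$. That spectrum lies in $[2/(\alpha+\beta),1/\alpha]$. Hence the spectrum of $\mu_j\Phi(\mathbf m)$ lies in $\{1\}\cup[\mu_j,(\gamma_j+1)/2]$. Dividing by $\mu_j$, we obtain a subset of $\Sigma$.

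Let $U$ be a neighborhood of $\Sigma$. Take a continuous function that vanishes on $\Sigma$ and equals $1$ outside $U$. Applied to the matrices $W_n^{-1/2}A_nW_n^{-1/2}$, it gives a sequence in the ideal. So only a bounded number $M$ of eigenvalues lie outside $U$.

It remains to prove (16). Observe that

$$\rho\left(\frac{(\gamma+1)^2}{4\gamma}\right)=\rho(\gamma)^2 .$$

Multiply $\prod_j(1-\mu_j\lambda)$ by a normalized Chebyshev polynomial of high degree for the interval in $\Sigma$. We obtain a polynomial $p$ of some degree $m$, with $p(0)=1$ and $|p|<(\rho(\gamma)^2+\epsilon)^m$ on $\Sigma$. The same inequality holds on a neighborhood $U$ of $\Sigma$.

For $q\ge M$, use in (2) the polynomial $p^{\lfloor(q-M)/m\rfloor}$ times the factors $1-\lambda/\lambda_i$ for the eigenvalues $\lambda_i\notin U$. These factors are uniformly bounded on the spectrum, which lies in $[\inf f/\sup w,\ \sup f/\inf w]$. This proves (16). $\square$

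*Remark:* The one-sided limits of $w$ at a jump are proportional to those of $f+\alpha$. So $W_n$ locally imitates a multiple of $\frac12(R_n+\alpha I)$. The off-diagonal entries of that matrix are the midpoints of the segments joining $a_k$ to $a_{k-n}$. The same segments occur in the minimization of $\|C_n-A_n\|_1$ in [2, Theorem 4], where $S_n$ takes an endpoint of each.

## 5. The Optimality of $W_n$ among Circulants with a Generating Function.

Let $g\in PC$ have Fourier coefficients $\hat g_k$. We say that circulants $C_n$ are *generated by* $g$ if their first columns $c^{(n)}$, indexed modulo $n$, satisfy

$$\sum_{-n/2<k\le n/2}|c^{(n)}_k-\hat g_k|^2\to0. \tag{18}$$

Since $\sum|a_k|^2<\infty$, the circulants $S_n$, $T_n$ and $R_n$ are generated by $f$. The circulants $C_n[g]$ are generated by $g$, because their entries and the squared norms of their first columns are convergent Riemann sums. In particular, $W_n$ is generated by $w$.

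**Theorem 4.** *Let $f,g\in PC$ be positive, and let $f$ have a jump of ratio $\gamma$. If the circulant preconditioners $C_n$ are generated by $g$, then for every $q\ge1$,*

$$\liminf_{n\to\infty}E_q(A_n,C_n)\ge\rho(\gamma)^{2q}. \tag{19}$$

*If $g=f$, then the right hand side can be replaced by $\rho(\gamma)^q$.*

**Proof:** On $l_2(\mathbb Z)$, let $L[g]=(\hat g_{j-k})$, and let $\Pi$ be the projection onto the coordinates $k\ge0$. Put

$$\tilde A=\Pi L[f]\Pi+(I-\Pi)L[f](I-\Pi).$$

Given a finitely supported $u\in l_2(\mathbb Z)$, form $u^{(n)}\in\mathbb C^n$ by placing $u_k$ in position $k\bmod n$. From (18) and $\sum|a_k|^2<\infty$,

$$\|(A_n-\lambda C_n)u^{(n)}\|_2\to\|(\tilde A-\lambda L[g])u\|_2 .$$

If $\lambda>0$ and the self-adjoint operator $\tilde A-\lambda L[g]$ is not invertible, it follows that the smallest singular value of $A_n-\lambda C_n$ tends to zero. Since the $A_n^{-1}$ are uniformly bounded, an eigenvalue of $I-\lambda A_n^{-1/2}C_nA_n^{-1/2}$ tends to zero. Thus

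$$\operatorname{dist}(\lambda,\sigma(C_n^{-1}A_n))\to0. \tag{20}$$

To find such $\lambda$, we use the symbol calculus of Gohberg and Krupnik [10]. For each $\theta_0$ and each $t\in[0,1]$, the $C^*$-algebra generated by $\Pi$ and the operators $L[g]$, $g\in PC$, has a unital representation on $\mathbb C^2$ with the following properties. It takes $L[g]$ to the diagonal matrix of the two limits of $g$ at $\theta_0$. It takes $\Pi$ to the orthogonal projection onto the span of $(\sqrt t,\sqrt{1-t})^T$.

Let $\theta_0$ be the jump. Let $\beta>\alpha$ be the limits of $f$, let $g_1,g_2$ be the corresponding limits of $g$, and put $d=\beta-\alpha$ and $\tau=4t(1-t)$. The image of $\tilde A$ is positive definite. It has diagonal entries $\beta-\tau d/2$ and $\alpha+\tau d/2$, and determinant $\alpha\beta+\tau d^2/4$. The image of $\tilde A-\lambda L[g]$ therefore has determinant $N(\lambda)-\tau M(\lambda)$, where

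$$N(\lambda)=(\beta-\lambda g_1)(\alpha-\lambda g_2),\qquad M(\lambda)=\frac d4\big(2\lambda(g_1-g_2)-d\big).$$

Let $Y$ be the set of all zeros of $N-\tau M$ for $0\le\tau\le1$. It is an infinite compact subset of $(0,\infty)$, and (20) holds at each of its points.

The minimizing polynomials in (2) are thus bounded by $1$ at points that converge to $q+1$ distinct points of $Y$. So their coefficients are bounded. Passing to a limit, we obtain a polynomial $P$ of degree at most $q$ with

$$P(0)=1,\qquad\max_Y|P|\le\liminf_{n\to\infty}E_q(A_n,C_n).$$

The rational function $N/M$ has a pole at infinity and omits $[0,1]$ outside $Y$. Let $G$ be the Green function of the complement of $[0,1]$ with pole at infinity. Then $\log|P|-qG(N/M)$ is subharmonic outside $Y$ and bounded above near infinity. The maximum principle, applied at $\lambda=0$, gives

$$\log\max_Y|P|\ge-q\,G\left(-\frac{4\alpha\beta}{d^2}\right)=-q\operatorname{arccosh}\left(1+\frac{8\alpha\beta}{d^2}\right)=2q\log\rho(\gamma).$$

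This is (19).

If $g=f$, both zeros of $N-\tau M$ equal $1$ for $\tau=0$. For $\tau=1$ they are $(\gamma+1)/(2\gamma)$ and $(\gamma+1)/2$. By continuity, $Y$ contains the interval between these two numbers, whose ratio is $\gamma$. Hence $\max_Y|P|\ge\delta_q(\gamma)\ge\rho(\gamma)^q$. $\square$

Thus, whenever $S_n$, $T_n$ and $R_n$ are positive definite, the asymptotic rate of $W_n$ is at least twice theirs. No other positive $g\in PC$ improves on it.

## 6. Generating Functions with Zeros.

We return to arbitrary circulants and show that severe ill-conditioning also produces a large phase. The bound here holds for every $n$.

**Theorem 5.** *Let $f\ge0$ be continuous and not identically zero. Let $\Lambda_n$ be the logarithm of the spectral condition number of $A_n$. There is a $c>0$, depending only on $f$, with the following property. If $\Lambda_n>0$ and $E_q(A_n,C)\le\frac12$ for some circulant preconditioner $C$, then*

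$$q\ge\frac{c\,\Lambda_n}{\log^2(2+n/\Lambda_n)}. \tag{21}$$

**Proof:** Scale $f$ so that $f\le1$, and put $\Lambda=\log\|A_n^{-1}\|_2\ge\Lambda_n$. The right hand side of (21) increases with $\Lambda_n$, so it suffices to prove (21) with $\Lambda$ in place of $\Lambda_n$. Constants $c_i$ depend only on $f$. Let $y$ and $H$ be as in Lemma 1 for $B=A_n$, and let $0<t\le\frac12$.

Corollary 1, with $m=q$ and $h=(\log2)/q$, gives $|\phi_{A_n}(z)|\le c_1q\log(1/t)$ for $|z|\le1-t/2$. The function $\log|y(z)/y_0|$ vanishes at the origin and is, up to sign, the harmonic conjugate of the phase. The conjugate Poisson formula on the disk of radius $1-t/2$ therefore gives

$$\big|\log|y(z)/y_0|\big|\le c_2\,q\log^2(1/t),\qquad|z|=1-t.$$

By (3), any two points $z,\zeta$ of modulus $1-t$ satisfy

$$\log H(z)-\log H(\zeta)\le c_3\,q\log^2(1/t). \tag{22}$$

The mean of $H$ over this circle is

$$\sum_j(A_n^{-1})_{jj}(1-t)^{2j}\ge e^{-4nt}\operatorname{tr}A_n^{-1}.$$

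So we can choose $z$ with

$$\log H(z)\ge\Lambda-4nt. \tag{23}$$

Fix an arc $I$, with midpoint $\theta_1$, on which $f$ has a positive lower bound. Take $\zeta=(1-t)e^{i\theta_1}$. There is a vector $u$ with $u^*A_nu=1$ and $H(\zeta)=|u(\zeta)|^2$. Let $g$ equal $1$ on $I$ and $e^{-\Lambda}$ elsewhere. Since $\frac1{2\pi}\int|u|^2f\,d\theta=1$ and $\|u\|_2^2\le e^\Lambda$, we have $\int|u|^2g\,d\theta\le c_4$.

Let $\omega$ be harmonic measure at $\zeta$. Its density is $O(1/t)$ everywhere and $O(t)$ outside $I$. By subharmonicity and Jensen's inequality,

$$\log H(\zeta)\le\int\log(|u|^2g)\,d\omega+\Lambda\,\omega(I^c)\le\log(c_5/t)+c_6t\Lambda. \tag{24}$$

Combining (22), (23) and (24), we get

$$\Lambda-4nt-c_6t\Lambda\le c_7\,q\log^2(1/t).$$

Take $t=\min\{\frac12,\ 1/(4c_6),\ \Lambda/(16n)\}$. The left hand side is then at least $\Lambda/2$, and $\log(1/t)\le c_8\log(2+n/\Lambda)$. $\square$

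**Corollary 3.** *If $f$ is as in Theorem 5 and vanishes on an arc, then for large $n$ every circulant preconditioner needs at least $cn$ steps to reach $E_q\le\frac12$. For*

$$f(\theta)=\exp\big(-\exp(1/|\sin(\theta/2)|)\big),$$

*which is infinitely differentiable and has a single zero, it needs at least $cn/(\log n\,(\log\log n)^2)$ steps. Here $c>0$ depends only on $f$.*

**Proof:** Translating $f$ does not change $\Lambda_n$, so we may center the arc at $0$. For an integer $L\ge3$, let $m=\lfloor(n-1)/L\rfloor$ and

$$u(z)=\left(\frac{1+z+\dots+z^{L-1}}L\right)^m .$$

Since $u(1)=1$, we have $\|u\|_2^2\ge1/n$. On the unit circle $|u|\le1$, and $|u(e^{i\theta})|\le(\pi/9)^m\le e^{-m}$ for $9/L\le|\theta|\le\pi$. Hence

$$\lambda_{\min}(A_n)\le n\Big(\max_{|\theta|\le9/L}f+e^{-2m}\max f\Big),$$

while $\lambda_{\max}(A_n)\ge a_0$.

In the first case, a fixed large $L$ gives $\Lambda_n\ge cn$. In the second, $L=\lceil5\log n\rceil$ makes the first maximum at most $e^{-n}$, so that $\Lambda_n\ge cn/\log n$. Now apply (21). $\square$

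The first bound has the best possible order, since the method terminates in $n$ steps.

## 7. An Example.

Consider the Hermitian Toeplitz matrices with

$$a_0>\pi,\qquad a_k=i/k\quad(k\ne0).$$

Their entries have the borderline decay $l=0$. The generating function is $f(\theta)=a_0-\pi+\theta$ on $[0,2\pi)$. It has one jump, of ratio $\gamma=(a_0+\pi)/(a_0-\pi)$. To form $W_n$, take the eigenvalues $f(2\pi j/n)$ and multiply those with $j<n/2$ by $1+\pi/a_0$.

Table 1 lists the bounds on the convergence factor given by Theorems 2, 3 and 4. Here $\gamma=\sup f/\inf f$, so the unpreconditioned method already has factor at most $\rho(\gamma)$. The classical circulants thus gain nothing in asymptotic rate, whereas $W_n$ doubles it. As $\gamma\to\infty$, no circulant can multiply it by more than $4+o(1)$.

| $\gamma$ | $S_n,T_n,R_n$, if definite: at least $\rho(\gamma)$ | $W_n$: $\rho(\gamma)^2$ | Any circulant: at least $\rho(\kappa_*)$ |
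|---|---|---|---|
| $10$ | 0.519 | 0.270 | 0.055 |
| $10^2$ | 0.818 | 0.669 | 0.445 |
| $10^3$ | 0.939 | 0.881 | 0.776 |
| $10^4$ | 0.980 | 0.961 | 0.923 |
| large | $\approx1-2/\sqrt\gamma$ | $\approx1-4/\sqrt\gamma$ | $\approx1-8/\sqrt\gamma$ |

Table 1. Convergence Factors for Different Preconditioners

The entries are values of the formulas, not results of experiments. They describe the limit in which $n\to\infty$ first and then $q\to\infty$. Since the phase in (13) grows only logarithmically, convergence may be faster for moderate $n$. The best factor over all circulants lies between the last two columns, and its exact value remains open.

## References

1. Beckermann, B. and Townsend, A., *On the Singular Values of Matrices with Displacement Structure*, SIAM J. Matrix Anal. Appl., V38 (2017), pp. 1227-1248.
2. Chan, R., *Circulant Preconditioners for Hermitian Toeplitz Systems*, SIAM J. Matrix Anal. Appl., V10 (1989), pp. 542-550.
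3. Chan, R. and Chan, T., *Circulant Preconditioners for Elliptic Problems*, J. Numer. Lin. Alg. Appl., V1 (1992), pp. 77-101.
4. Chan, R. and Ng, M., *Conjugate Gradient Methods for Toeplitz Systems*, SIAM Review, V38 (1996), pp. 427-482.
5. Chan, R. and Strang, G., *Toeplitz Equations by Conjugate Gradients with Circulant Preconditioner*, SIAM J. Sci. Stat. Comp., V10 (1989), pp. 104-119.
6. Chan, R. and Yeung, M., *Circulant Preconditioners for Toeplitz Matrices with Positive Continuous Generating Functions*, Math. Comp., V58 (1992), pp. 233-240.
7. Chan, R., Yip, A. and Ng, M., *The Best Circulant Preconditioners for Hermitian Toeplitz Systems*, SIAM J. Numer. Anal., V38 (2000), pp. 876-896.
8. Chan, T., *An Optimal Circulant Preconditioner for Toeplitz Systems*, SIAM J. Sci. Stat. Comp., V9 (1988), pp. 766-771.
9. Eremenko, A. and Yuditskii, P., *Comb Functions*, Contemp. Math., V578 (2012), pp. 99-118.
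10. Gohberg, I. and Krupnik, N., *Singular Integral Operators with Piecewise Continuous Coefficients and Their Symbols*, Math. USSR Izv., V5 (1971), pp. 955-979.
11. Gonchar, A., *Zolotarev Problems Connected with Rational Functions*, Math. USSR Sb., V7 (1969), pp. 623-635.
12. Greenbaum, A., *Comparison of Splittings Used with the Conjugate Gradient Algorithm*, Numer. Math., V33 (1979), pp. 181-194.
13. Grenander, U. and Szegő, G., *Toeplitz Forms and Their Applications*, 2nd Ed., Chelsea, New York, 1984.
14. Hagen, R., Roch, S. and Silbermann, B., *C\*-Algebras and Numerical Analysis*, Marcel Dekker, New York, 2001.
15. Saff, E. and Totik, V., *Logarithmic Potentials with External Fields*, Springer, Berlin, 1997.
16. Serra Capizzano, S. and Tyrtyshnikov, E., *Any Circulant-Like Preconditioner for Multilevel Matrices Is Not Superlinear*, SIAM J. Matrix Anal. Appl., V21 (1999), pp. 431-439.
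17. Strang, G., *A Proposal for Toeplitz Matrix Calculations*, Stud. Appl. Math., V74 (1986), pp. 171-176.
18. Yeung, M. and Chan, R., *Circulant Preconditioners for Toeplitz Matrices with Piecewise Continuous Generating Functions*, Math. Comp., V61 (1993), pp. 701-718.
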